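# Periodic Orbits at the Threshold of Recovery for Ultimately Bounded, Area-Contracting Time-Periodic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that barely fails to recover from a disturbance follows a trajectory on the boundary of a region of attraction. Methods for vulnerability assessment take this critical trajectory to converge to a controlling equilibrium point or periodic orbit, whose unstable direction is the mode of instability. Convergence is usually secured by assuming that the boundary carries no other recurrent motion, and periodic forcing can make that assumption fail. This paper dispenses with it for $C^2$ time-periodic systems that are ultimately bounded and contract two-dimensional areas, with parameters entering through the disturbance. The results hold at every boundary parameter value that can be reached along a path of recovering values, such as a critical clearing time. In any state dimension, every ergodic invariant measure on the limit set of the critical trajectory is supported on a periodic orbit. The limit set therefore has zero entropy, however chaotic the rest of the boundary may be. In state dimension two, the critical trajectory converges to a periodic orbit, with no hyperbolicity or genericity assumption. For this class, which includes the forced damped pendulum, this removes the rationality and hyperbolicity hypotheses from the convergence theorem of Alligood and Yorke for accessible boundary points. In dimension two, under added hyperbolicity and transversality conditions, Jacobian averaging recovers the mode of instability and the critical clearing time is continuously differentiable. Convergence to a single orbit in higher dimensions is left open.

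## I. Introduction

A power system survives a short circuit if the fault is cleared soon enough. At the critical clearing time, the post-fault state lies on the boundary of the region of attraction of the desired operating condition. The long-term behavior of the trajectory from this state determines how the system loses stability. If it approaches an unstable equilibrium point or periodic orbit, that orbit is called controlling, and its unstable direction is the mode of instability.

Wang and Fisher [1] showed that the mode of instability can be computed by averaging Jacobians along a nearly critical trajectory. They assume that the controlling set is an equilibrium point, and they list other controlling sets as future work. This raises a prior question: which invariant sets can be controlling?

The theory underlying [1] settles the question by hypothesis. It assumes that every boundary trajectory approaches an equilibrium point or periodic orbit [2], or that finitely many such orbits make up the nonwandering set on the boundary [3]. One transverse homoclinic orbit on the boundary violates both hypotheses, and it persists under perturbation. Fractal boundaries of this kind are common [4].

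Numerical evidence has long suggested that the conclusion outlives the hypothesis. Grebogi, Ott, and Yorke [5] observed for planar maps that, among the infinitely many periodic orbits on a fractal boundary, typically only one can be reached from inside a given region of attraction. Alligood and Yorke [6] studied the reachable, or accessible, boundary points through their rotation number. They proved that accessible points converge to periodic saddles provided that this number is rational and the periodic orbits are hyperbolic. Rationality is a real restriction. Irrational examples exist when area contraction is not required [7], even among ultimately bounded homeomorphisms [8].

This paper treats time-periodic systems that are ultimately bounded and contract two-dimensional areas. Both conditions can be checked directly from the vector field. We prove that in any dimension an accessible boundary trajectory can accumulate on no ergodic invariant measure other than a periodic one. In dimension two we prove that the rotation number is always rational and that every accessible boundary trajectory converges to a periodic orbit. The mode of instability is then well defined for every such planar system.

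The main idea is to follow a loop that crosses a stable manifold once and otherwise lies in the region of attraction. Area contraction makes the loop thin, so it can be cut and closed up again exponentially near the stable manifold. This can be repeated indefinitely. Part of the original loop must then stay near the boundary forever, although all of its retained points recover. A nonperiodic invariant measure would supply such a loop.

The closest earlier use of stable manifolds as separating sets is by Crovisier and Pujals [9], who work on surfaces and assume that stable curves cut across a trapping region. No such assumption is made here. The use of shrinking spanning surfaces goes back to Smith [10] and to Li and Muldowney [11], who proved convergence to equilibria for autonomous area-contracting systems. Our covering estimate is that of Douady and Oesterlé [12]. The passage from a rational rotation number to a periodic orbit adapts crosscut arguments from [6], [13].

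Section II fixes the setting and recalls the results that are used. Section III states the theorems, and Section IV applies them. The proofs are in Section V, and Section VI describes what remains open.

## II. Background

Let $M=(\mathbb R/2\pi\mathbb Z)^a\times\mathbb R^{n-a}$ with the flat metric, where $n\ge2$ and $0\le a<n$, so that $a$ of the states are angles. Write $B_r(x)$ for an open ball. Consider

$$\dot x=f(x,t),\qquad x(0)=x_0(p), \tag{1}$$

where $f$ is $C^2$ and has period one in $t$, and all solutions exist for all time. The period map $P:M\to M$ is an orientation-preserving $C^2$ diffeomorphism. It lifts to a map of $\mathbb R^n$ that commutes with the deck translations. The set of limit points of $P^k(x)$ as $k\to\infty$ is denoted $\omega(x)$.

Desired operation is an asymptotically stable fixed point $x^s$ of $P$. A subharmonic response is covered by replacing $P$ with a power. Let $U$ be the region of attraction of $x^s$. It is open and invariant, and its compact subsets converge uniformly to $x^s$. It is connected and simply connected, because an iterate of $P$ carries any compact subset of $U$ into a ball contained in $U$.

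As in [1], the disturbance is a map $x_0:J\to M$ from a parameter set $J$ to post-disturbance initial conditions. We take $x_0$ to be continuous. The *recovery region* is $R=x_0^{-1}(U)$. Except in Theorem 3(c), the post-disturbance vector field is held fixed.

A value $p^*\in J\setminus R$ is *accessible* if there is a path $p:[0,1]\to J$ with $p(s)\in R$ for $s<1$ and $p(1)=p^*$. A finite positive critical clearing time is accessible. If $J$ is convex, so is any point of $\partial R$ closest to a nominal value in $R$. Likewise, an *access* to $x\in\partial U$ is a path $\gamma$ with $\gamma([0,1))\subset U$ and $\gamma(1)=x$, and $x$ is then called accessible. A *tail* of $\gamma$ is a set $\gamma([s,1))$. Accessible points are dense in $\partial U$.

**Assumption 1.** *There is a compact invariant set $A\subset M$ that attracts every compact subset of $M$ under $P$.*

**Assumption 2.** *For some $N\ge1$, the two largest singular values of $DP^N(x)$ satisfy $\sigma_1\sigma_2<1$ at every $x\in A$.*

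**Remark 1.** Assumption 1 holds if all solutions eventually enter and remain in one bounded set [14]. Assumption 2 holds if the two largest eigenvalues of the symmetric part of $\partial f/\partial x$ have negative sum everywhere [10]. For $n=2$ this means that $f$ has negative divergence.

The first tool is the stable manifold theorem for invariant measures. All measures below are Borel probability measures, and Lyapunov exponents are listed with multiplicity.

**Proposition 1** ([15], [16]). *Let $\mu$ be a compactly supported ergodic measure of $P$, with exponents $\lambda_1\ge\dots\ge\lambda_n$. If $\lambda_1<0$, then $\mu$ is supported on a periodic orbit. If $\lambda_1\ge0>\lambda_2$, there are compact sets $\Lambda$ of measure arbitrarily close to one with the following property. Through each $y\in\Lambda$ passes an embedded open disk $W(y)$ of dimension $n-1$, depending continuously on $y$ in the $C^1$ topology, such that:*

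1. *the diameter of $P^k(W(y))$ tends to zero exponentially, uniformly over $y\in\Lambda$;*
2. *for some $m_0$, one has $P^m(W(y))\subset W(P^m(y))$ whenever $m\ge m_0$ and $y,P^m(y)\in\Lambda$;*
3. *the intersection of any two disks is relatively open in each.*

The other two tools are needed only for $n=2$. In that case adding its one or two ends turns $M$ into a sphere. If $U\ne M$, the prime end compactification $\hat U$ of $U$ is a closed disk. The map $P$ extends to a homeomorphism $\hat P$ of $\hat U$, and its rotation number on the circle $\partial\hat U$ is the *rotation number of $U$*.

A *crosscut* is an open arc $c\subset U\setminus\{x^s\}$ with two distinct endpoints on the boundary of $U$. It divides $U$ into two components, and $V(c)$ denotes the one that does not contain $x^s$.

**Proposition 2** ([17], [18]; see also [19, Section 2.5]).

1. *Every access $\gamma$ converges in $\hat U$ to a prime end $[\gamma]$, and $\hat P[\gamma]=[P\circ\gamma]$. Two accesses give the same prime end if and only if they have the same endpoint and, for each neighborhood $O$ of it, have tails in the same component of $U\cap O$.*
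2. *The closure of $V(c)$ in $\hat U$ meets $\partial\hat U$ in an arc $I(c)$, bounded by the prime ends of the two ends of $c$. The diameter of $V(c)$ in $\hat U$ tends to zero with the diameter of $c$.*
3. *Say that $c$ encloses $e$ if $e$ is interior to $I(c)$. The points of the sphere to which some sequence of crosscuts enclosing $e$ shrinks form a nonempty connected set $\Pi(e)$. If $\Pi(e)=\{q\}$, then $e=[\alpha]$ for an access $\alpha$ to $q$.*

**Proposition 3** (reduction principle [20]). *Near a fixed point with multipliers $\mu_1\ge1>\mu_2>0$, a planar $C^2$ diffeomorphism is topologically conjugate to $(u,v)\mapsto(h(u),v/2)$, where $h$ is increasing and $h(0)=0$. If $\mu_1>1$, the axis $v=0$ is the local unstable manifold.*

## III. Main Results

Throughout, $p^*$ is an accessible parameter value and $x^*=x_0(p^*)$. Then $x^*$ is an accessible point of $\partial U$, and its orbit is the *critical trajectory*.

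### A. Excluding Chaotic Controlling Sets in Any Dimension

Theorem 1 allows $\partial U$ to carry chaotic dynamics. It says that typical points of such dynamics cannot be approached from a bounded connected part of $U$.

**Theorem 1.** *Let $n\ge2$, and let Assumptions 1 and 2 hold.*

*(a) If $X\subset U$ is bounded and path connected, then every ergodic measure $\mu$ of $P$ with $\mu(\overline X)>0$ is supported on a periodic orbit.*

*(b) For every accessible $x^*\in\partial U$, every ergodic measure on $\omega(x^*)$ is supported on a periodic orbit. Hence $P$ has zero topological entropy on $\omega(x^*)$, and every minimal subset of $\omega(x^*)$ is a periodic orbit.*

*(c) The set $\omega(x^*)$ contains a periodic orbit. Every periodic orbit in $\partial U$ has exactly one multiplier of modulus at least one, and that multiplier is real and simple.*

In particular, $\omega(x^*)$ contains no horseshoe, no quasiperiodic torus, and no adding machine.

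### B. Existence of the Controlling Periodic Orbit in Dimension Two

For planar systems the critical trajectory actually converges.

**Theorem 2.** *Let $n=2$, let Assumptions 1 and 2 hold, and suppose $U\ne M$. Then the rotation number of $U$ is rational, and $\omega(x^*)$ is a single periodic orbit for every accessible $x^*\in\partial U$.*

We call $\omega(x^*)$ the *controlling periodic orbit*. Let $m$ be its period and let $q=\lim_kP^{mk}(x^*)$. By Theorem 1(c), $DP^m(q)$ has a unique eigenline whose eigenvalue has modulus at least one. We define this line to be the *mode of instability*. The variational equation transports it along the periodic solution.

**Remark 2.** If $f$ is autonomous and $q$ is a hyperbolic equilibrium point, then $DP(q)$ is the exponential of the Jacobian at $q$, so the definition agrees with that of [1]. Theorem 2 requires neither hyperbolicity nor transversality, and it applies at bifurcations as well.

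### C. Computing the Mode of Instability

The next condition corresponds to conditions (i) and (ii) of [1, Proposition 1]. It holds for generic diffeomorphisms by the Kupka–Smale theorem. The finiteness condition (iii) of that proposition is not imposed.

**Assumption 3.** *The periodic points in $\partial U$ are hyperbolic, and their stable and unstable manifolds meet transversely.*

Let $p(s)$ be a path in $R$ ending at $p^*$, and put $x(s)=x_0(p(s))$. Fix a compact neighborhood $\mathcal N\subset U$ of $x^s$. Let $t(s)$ be the least $k\ge0$ with $P^{mk}(x(s))\in\mathcal N$. For $s<1$ near one, define

$$F(s)=\frac1{t(s)}\sum_{k=0}^{t(s)-1}DP^m\big(P^{mk}(x(s))\big). \tag{2}$$

This is the average of [1], applied to the period map. It uses the period $m$, but not the location of the controlling orbit.

**Theorem 3.** *Let $n=2$, and let Assumptions 1–3 hold.*

*(a) One entire branch of the unstable manifold of $q$ lies in $U$.*

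*(b) As $s\to1$, $F(s)\to DP^m(q)$. For $s$ near one, $F(s)$ has exactly one eigenvalue of modulus greater than one, and its eigenline converges to the mode of instability.*

*(c) Let $p\ge0$ be scalar, and let $f$ and $x_0$ depend on further parameters $\nu$, with $f$ jointly $C^2$ and $x_0$ jointly $C^1$. Let $p^*(\nu)$ be the least $p$ at which recovery fails. Suppose that at $\nu=\nu_0$ the assumptions above hold, $x^s$ is hyperbolic, $0<p^*<\infty$, and the curve $p\mapsto x_0(p,\nu_0)$ is transverse at $p^*$ to the stable manifold of the controlling orbit. Then $p^*(\nu)$ is $C^1$ near $\nu_0$.*

## IV. Examples

### A. Damped Pendulum With Periodic Torque

Adding a periodic torque to the pendulum, or single machine infinite bus, model of [1] gives

$$\dot x_1=x_2,\qquad \dot x_2=-c_1\sin x_1-c_2x_2+c_3+c_4\cos2\pi t \tag{3}$$

on the cylinder, with $c_2>0$. The divergence is $-c_2$, and every solution satisfies $\limsup|x_2|\le(|c_1|+|c_3|+|c_4|)/c_2$. Assumptions 1 and 2 therefore hold for all coefficients.

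Suppose the system operates on an asymptotically stable periodic solution, and a short circuit sets $c_1=0$ for a time $p$. Let $x_0(p)$ be the post-fault solution continued back to $t=0$. If the critical clearing time is finite, Theorem 2 shows that the critically cleared trajectory converges to a periodic solution on the cylinder. The damping may be arbitrarily weak and the forcing arbitrarily strong.

### B. Generator With Controller States

Add a term $c^\top z$ to the second equation of (3), where $z\in\mathbb R^{n-2}$ satisfies

$$\dot z=-\kappa z+g(x,z,t).$$

Here $g$ is $C^2$, has period one in $t$, and is bounded together with its first derivatives. Assumption 1 holds for every $\kappa>0$.

Let $b$ bound the operator norm of the symmetrized Jacobian with the term $-\kappa z$ omitted. Consider a plane making principal angles $\theta_1,\theta_2$ with the $(x_1,x_2)$-plane. The trace of the full symmetrized Jacobian on this plane is at most

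$$-c_2+\sum_{i=1}^2\big(2b\sin\theta_i-\kappa\sin^2\theta_i\big)\le-c_2+2b^2/\kappa .$$

The maximum of this trace over all planes is the sum of the two largest eigenvalues. Theorem 1 thus applies in every dimension once $\kappa>2b^2/c_2$.

### C. Volume Contraction Is Not Sufficient

In cylindrical coordinates on $\mathbb R^3$, take

$$\dot r=-r\,g(r^2),\qquad\dot\theta=2\pi\alpha,\qquad\dot z=-\kappa z,$$

with $\alpha$ irrational. Let $g$ be smooth, positive on $[0,1)\cup(4,\infty)$, negative on $(1,4)$, and constant near infinity. Assumption 1 holds, and the divergence is negative for large $\kappa$. The origin has $U=\{r<1\}$, and every boundary orbit approaches a circle on which $P$ is an irrational rotation. Area contraction in Theorem 1 therefore cannot be weakened to volume contraction.

## V. Proofs

Two lemmas precede the proof of Theorem 1. The first says that late images of a compact set have very small slices.

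**Lemma 1.** *Let $Q\subset M$ be compact and $0<\rho<1$. There are $C>0$ and $\theta\in(0,1)$ with the following property. For every $k\ge0$ and $y\in M$, there is $r\in(\rho/2,\rho)$ such that each connected subset of $P^k(Q)\cap\partial B_r(y)$ has diameter at most $d_k:=C\theta^k$.*

*Proof.* The forward orbit of $Q$ is bounded. Let $Q'$ be its closed 2-neighborhood. The product $\sigma_1\sigma_2$ is submultiplicative, so Assumptions 1 and 2 give an $N$ for which $DP^N$ satisfies $\sigma_1\sigma_2\le1/36$ on $Q'$. Choose $\eta\in(0,1/6]$ with $\eta\sigma_1\le1/36$ on $Q'$. Choose $r_0\le1$ so that, on balls in $Q'$ of radius $r\le r_0$, the map $P^N$ differs from its linearization at the center by at most $\eta r$.

For such a ball put $\kappa=\max(\sigma_2,\eta)\le1/6$. Its image lies within $2\kappa r$ of a segment of length $2\sigma_1r$. The image is therefore covered by at most $\sigma_1/\kappa+1$ closed balls of radius $3\kappa r\le r/2$. Their squared radii sum to at most

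$$9r^2(\sigma_1\kappa+\kappa^2)\le r^2/2 .$$

Start with a finite cover of $Q$ and iterate, discarding balls that miss the image of $Q$. Use a Lipschitz bound for the iterates between multiples of $N$. This covers $P^k(Q)$ by finitely many balls whose radii satisfy $\sum r_i^2\le C'\theta^k$, where $\theta=2^{-1/N}$.

Let $D(r)$ be the sum of the diameters of the balls that meet $\partial B_r(y)$. The $i$th ball contributes only for $r$ in an interval of length $2r_i$, so $\int D(r)\,dr\le4C'\theta^k$. Hence $D(r)\le8C'\theta^k/\rho$ for some $r\in(\rho/2,\rho)$. A connected set covered by these balls has diameter at most $D(r)$. ∎

The second lemma locates a place to cut a loop.

**Lemma 2.** *Let $E\subset\mathbb R^n$ be open and simply connected, let $G$ be an open ball, and let $\psi:\overline G\to\mathbb R$ be continuous. Let $a,b\in G$ satisfy $\psi(a)<0<\psi(b)$. Suppose they are joined by a path $\tau$ in $E\cap G$, and by a path $\beta$ in $E$ that contains no zero of $\psi$. Then some compact connected set $Y\subset E\cap\partial G$ contains points $a',b'$ of $\beta$ with $\psi(a')<0<\psi(b')$.*

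*Proof.* Let $Z\subset E$ be the compact image of a null-homotopy of the loop formed by $\tau$ and $\beta$. The sets $\beta^\pm=\beta\cap\overline G\cap\{\pm\psi>0\}$ are compact and disjoint.

Suppose no component of $Z\cap\partial G$ meets both of them. By the cut wire theorem [21, Theorem 5.2], $Z\cap\partial G$ is then the disjoint union of two compact sets $Z^\pm\supset\beta^\pm\cap\partial G$. Choose a continuous $\chi:\overline G\to[0,1]$ equal to one on $Z^+\cup\beta^+$ and to zero on $Z^-\cup\beta^-$.

Define a map $Z\to\mathbb R/\mathbb Z$ to be $\chi\bmod1$ on $Z\cap\overline G$ and zero elsewhere. It is continuous because $\chi$ is integer valued on $Z\cap\partial G$. It is constant on $\beta$ and winds once along $\tau$. This is impossible for a loop that is null-homotopic in $Z$. ∎

### Proof of Theorem 1

We prove (a) by contradiction. Let $\mu$ be ergodic and not periodic, with $\mu(\overline X)>0$. Then $\mu$ has no atoms, is supported in $A$, and gives zero mass to $U$. Proposition 1 gives $\lambda_1\ge0$, and Assumption 2 gives $\lambda_1+\lambda_2<0$.

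Take $\Lambda$ as in Proposition 1 and intersect it with $\overline X\cap\partial U$, keeping $\mu(\Lambda)>0$. For $y\in\Lambda$, the points of $W(y)$ are asymptotic to an orbit in $\partial U$. Hence

$$W(y)\cap U=\emptyset. \tag{4}$$

**Step 1: The set $X$ approaches almost every disk from both sides.**

Each disk $W(y)$ has measure zero. Otherwise it meets $P^m(W(y))$ for some $m\ge1$, so the distance between $P^k(y)$ and $P^{k+m}(y)$ decays exponentially. Then every point of $W(y)$ converges to one periodic orbit, and Poincaré recurrence forces $\mu$ to have an atom.

Take a countable family of small open sets $O$ that contains a neighborhood base at each point of $\Lambda$. By $C^1$ continuity, we may require that the disks through points of $\Lambda\cap O$ are given near $O$ by graphs over one common ball in a hyperplane. By Proposition 1(3), two such graphs are equal or disjoint, so they are totally ordered. The highest and lowest graphs, if they exist, have measure zero.

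Discard these null sets for all $O$. Every remaining $y\in\Lambda$ is approached by points of $\Lambda$ from both sides of $W(y)$. Since $\Lambda\subset\overline X$, it is also approached by points of $X$ from both sides.

**Step 2: Two orbits and a sequence of times.**

Since $\mu$ has no atoms, there is $\delta\in(0,1)$ such that the set of pairs in $\Lambda\times\Lambda$ at distance at least $\delta$ has positive product measure. By Birkhoff's theorem, almost every pair in this set returns to it under $P\times P$ with a positive limiting frequency. Fix such a pair $(y,y')$, with both points as in Step 1.

Choose $\rho<\delta/4$ so small that, for every $x\in\Lambda$, the disk $W(x)$ crosses $B_{4\rho}(x)$ as a single graph of slope at most $1/10$ over its tangent plane at $x$. Let $\psi_x$ be the signed height above this graph. The two *sides* of $W(x)$ are the sets $\pm\psi_x>0$. Each side meets any ball in $B_{4\rho}(x)$ centered on the graph in a connected set. Enlarge $m_0$ so that $P^m(W(x))$ has diameter less than $\rho/4$ for all $x\in\Lambda$ and $m\ge m_0$.

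Let $Q\subset M$ be the product of the torus factor with an open ball, large enough to contain $\overline X$. Let $d_k$ be given by Lemma 1 for $\overline Q$ and $\rho$. Let $L\ge1$ bound $\|DP\|$ and $\|DP^{-1}\|$ on the 1-neighborhood of the forward orbit of $Q$.

Let $k_1<k_2<\cdots$ be every $m_0$th return time of the pair $(y,y')$. Positive frequency gives $k_{j+1}/k_j\to1$. As $d_k$ decays exponentially, we may drop finitely many terms and assume that

$$2d_{k_j}L^{2(k_{j+1}-k_j)}<\rho/4\qquad\text{for all }j. \tag{5}$$

We will use the following observation.

> **Preservation of sides.** Let $x,P^m(x)\in\Lambda$ with $m\ge m_0$. Let $w\in W(x)\cap B_\rho(x)$ lie in the forward orbit of $Q$, and let $sL^{2m}<\rho/4$. Then $P^m(B_s(w))\subset B_{\rho/2}(P^m(x))$. Moreover, points of $U\cap B_s(w)$ on opposite sides of $W(x)$ are mapped to opposite sides of $W(P^m(x))$.

The inclusion holds because $P^m(B_s(w))\subset B_{sL^m}(P^m(w))$ and $P^m(w)$ is within $\rho/4$ of $P^m(x)$. By (4), neither image point lies on $W(P^m(x))$. If both were on the same side, a path in $B_{sL^m}(P^m(w))$ would join them without meeting that disk. Its preimage would lie in $B_{sL^{2m}}(w)$ and, by Proposition 1(2), would miss $W(x)$. This is impossible for points on opposite sides.

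**Step 3: An initial loop.**

Choose two points of $X$ on opposite sides of $W(y)$, within $L^{-2k_1}\rho/8$ of $y$. Join them by a path in $X$ and by the short segment between them. This gives a loop $\ell$. Construct a loop $\ell'$ at $y'$ in the same way, and move its base point to that of $\ell$ along a path in $X$. Let $K$ be the union of the three paths used in $X$. It is a compact subset of $U$.

We now work in the cover $\mathbb R^n$. We keep the names $P$ and $W$ for lifts, and $K,Q,U$ for full preimages. The set $Q$ is convex, so $E_k=P^k(Q)$ is open and simply connected.

If $\ell$ or $\ell'$ is contractible in $M$, lift that loop. Otherwise lift the commutator $\ell\ell'\ell^{-1}\ell'^{-1}$, which is contractible because $\pi_1(M)$ is abelian. In this case the two copies of the segment of $\ell$ differ by the nonzero deck translation of $\ell'$, and vice versa.

In every case we obtain a closed loop in $Q$ made of paths in $K$ and between one and four segments. Each segment lies next to its own lift $y_i$ of $y$ or $y'$. At each time $k_j$, the points $P^{k_j}(y_i)$ are more than $4\rho$ apart.

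For $k=k_j$, call a loop in $E_k$ *admissible* if it consists of paths in $P^k(K)$ and at least one further subpath, called a *bridge*, subject to two conditions:

- Distinct bridges are assigned distinct indices $i$.
- The bridge with index $i$ lies in $B_{2\rho}(P^k(y_i))$, and its endpoints are points of $P^k(K)$ on opposite sides of $W(P^k(y_i))$.

Call this bridge *central* if it lies in $B_{\rho/2}(P^k(y_i))$. Call it *short* if it lies in $B_{2d_k}(w)$ for some $w\in E_k\cap W(P^k(y_i))\cap B_\rho(P^k(y_i))$.

By preservation of sides, the image of the initial loop at time $k_1$ is admissible, and all its bridges are central.

**Step 4: Cutting and iterating.**

Consider an admissible loop at time $k=k_j$ in which every bridge is central or short. Suppose a bridge $\tau$, with index $i$, is not short. Put $x=P^k(y_i)$, and let $G=B_r(x)$ be the ball supplied by Lemma 1. Then $\tau\subset G$.

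Let $\beta$ be the rest of the loop. The other bridges miss $\overline G$, and $P^k(K)\subset U$ misses $W(x)$ by (4). Lemma 2 therefore applies with $\psi=\psi_x$. It gives a connected set $Y\subset E_k\cap\partial G$ containing points $a',b'$ of $\beta$ on opposite sides of $W(x)$.

The set $Y$ contains a point $w\in W(x)$ and has diameter at most $d_k$. Since $E_k$ is open, a path $\tau'$ in $E_k\cap B_{2d_k}(w)$ joins $a'$ to $b'$. Form a new loop from $\tau'$ and the part of $\beta$ between $a'$ and $b'$.

The points $a',b'$ lie on $\partial G$, so they belong to no other bridge. Each other bridge is thus kept whole or discarded. The new loop is admissible, and its bridge $\tau'$ is short. After at most four cuts, every bridge is short.

Now apply $P^{k_{j+1}-k_j}$. By (5) and preservation of sides, the image is an admissible loop at time $k_{j+1}$ with all bridges central. The construction therefore continues for all $j$.

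At every time $k_j$ there is a short bridge. Its endpoints lie in $P^{k_j}(K)$, and the associated point $w$ is outside $U$. Projecting to $M$ gives

$$\operatorname{dist}\big(P^{k_j}(K),\,M\setminus U\big)\le2d_{k_j}\longrightarrow0 .$$

But $P^k(K)$ converges uniformly to $x^s\in U$. This contradiction proves (a).

For (b), take an access $\gamma$ to $x^*$ with $\gamma(0)=x^s$, and set

$$X=\bigcup_{k\ge0}P^k\big(\gamma([0,1))\big). \tag{6}$$

This set is bounded and path connected, and it satisfies $P(X)\subset X\subset U$ and $\omega(x^*)\subset\overline X\cap\partial U$. Part (a) gives the statement about measures, and the variational principle gives zero entropy. Every minimal set supports an ergodic measure, so each minimal subset of $\omega(x^*)$ is a periodic orbit.

For (c), the compact invariant set $\omega(x^*)$ contains a minimal set. A periodic orbit in $\partial U$ cannot be attracting, so it has a multiplier of modulus at least one. By Assumption 2, the product of the two largest moduli is less than one. That multiplier is therefore unique and simple, and hence real. ∎

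### Proof of Theorem 2

Fix an accessible $x^*$, with $\gamma$ and $X$ as in (6). We first prove rationality, then describe $U$ near a boundary fixed point, and finally prove convergence.

**Lemma 3.** *The rotation number of $U$ is rational.*

*Proof.* We first check that $\partial U$ is unbounded. Otherwise each end of $M$ has a neighborhood that is contained in $U$ or disjoint from it. The first option is impossible because $U$ is simply connected and $U\ne M$. So $U$ is bounded and invariant, and hence contained in $A$. Assumption 2 then gives $\operatorname{area}(P^N(U))<\operatorname{area}(U)$, contradicting invariance.

Suppose the rotation number is irrational. Let $\Theta:\partial\hat U\to\mathbb R/\mathbb Z$ be Poincaré's monotone semiconjugacy to the rotation. By Theorem 1 there is a periodic point $q\in\overline X\cap\partial U$, say of period $m$.

Let $S$ be the set of prime ends that are limits in $\hat U$ of sequences in $X$ converging to $q$ in $M$. It is nonempty and compact, and $\hat P^m(S)\subset S$. Forward orbits of an irrational rotation are dense, so $\Theta(S)=\mathbb R/\mathbb Z$.

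Choose an accessible point $w\in\partial U\setminus A$, with prime end $e$. Its backward orbit leaves every compact set. There are therefore $k\ne l$ such that $P^{-k}(w)$ and $P^{-l}(w)$ are joined by a path $\eta$ in $M\setminus\overline X$. Join them also by a crosscut $c$ whose ends define $\hat P^{-k}(e)$ and $\hat P^{-l}(e)$.

These two prime ends have different images under $\Theta$, so $S$ meets both open arcs between them. Hence there are points $z,z'\in X$, arbitrarily close to $q$, in different components of $U\setminus c$. Choose them in a ball about $q$ that misses $\overline c\cup\eta$. Join them by a segment in this ball and by a path in $X$.

The resulting loop has intersection number one, modulo two, with the loop $\overline c\cup\eta$. This cannot happen on a sphere. ∎

Now let $q\in\partial U$ be a fixed point with positive multipliers, and use the coordinates of Proposition 3 on a small box not containing $x^s$. The axis $u=0$ misses $U$.

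Consider either side of this axis. If $|h(u)|\le|u|$ for arbitrarily small $u\ne0$ on that side, a small half-box is forward invariant and misses $U$. Otherwise $h$ is conjugate on that side to $u\mapsto2u$. It follows that $q$ is isolated among the fixed points in $\overline U$. Passing to $P^2$ shows that this holds for every fixed point in $\partial U$.

It also follows that any access to $q$ has a tail in a half-box of the second kind. After rescaling, this half-box and the map on it are

$$H=(0,1]\times[-1,1],\qquad T(u,v)=(2u,v/2).$$

If $z$ and $T^k(z)$ lie in $H$, so do the iterates between them. Thus

$$z\in U\iff T^k(z)\in U\qquad\text{whenever }z,T^k(z)\in H. \tag{7}$$

Write $\Gamma=(0,1]\times\{0\}$ and $H^\pm_\delta=\{(u,v)\in H:0<\pm uv<\delta\}$.

**Lemma 4.** *Let $\alpha$ be an access to $q$ with a tail in $H$, and suppose $\hat P[\alpha]=[\alpha]$.*

*(a) If $\Gamma\cap U=\emptyset$, then for some $\delta>0$ one of the sets $H^\pm_\delta$ lies in $U$ and contains a tail of $\alpha$.*

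*(b) Suppose $(u_0,0)\in\Gamma\cap U$, and put $u_j=2^{-j}u_0$. For all large $j$, the segment $\Sigma_j=\{u_j\}\times[-1,1]$ lies in $U$. For such $j$ and every $\eta>0$, the points $(u_j,0)$ and $(u_{j+1},0)$ are joined by a path in $U\cap\big([u_{j+1},u_j]\times(-\eta,\eta)\big)$. All accesses to $q$ through $H$ define the same prime end.*

*Proof.* (a) A tail of $\alpha$ lies in one open quadrant, say the upper one. Shorten $\alpha$ to such a tail, close to $q$. By Proposition 2(1), there are paths $\beta_s$ in $U$ from $\alpha(s)$ to $T(\alpha(s))$ that shrink to $q$ as $s\to1$. They stay in the open upper quadrant, since its two edges miss $U$.

The loop formed by $\beta_0$, $\beta_s$, $\alpha|_{[0,s]}$, and $T\circ\alpha|_{[0,s]}$ is contractible in $U$. It therefore has winding number zero about every point of $H\setminus U$. Letting $s\to1$ gives the same conclusion for the loop $\ell$ formed by $\beta_0$, $\alpha$, and $T\circ\alpha$.

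Let $\delta>0$ be the minimum of $uv$ on $\beta_0$, and suppose $b\in H^+_\delta\setminus U$. Regard $T$ as a linear map of the whole coordinate plane. By (7), each $T^k(b)$, $k\in\mathbb Z$, lies outside $H$ or outside $U$. Hence every loop $T^k(\ell)$ has winding number zero about $b$.

Add these loops over $|k|\le k_0$. After cancellation, three paths remain:

- $T^{-k_0}(\alpha)$, which lies in $\{u<u(b)\}$ for large $k_0$;
- $T^{k_0+1}(\alpha)$, which lies in $\{v<v(b)\}$ for large $k_0$;
- the concatenation of the paths $T^k(\beta_0)$, which lies in $\{u>0,\ uv\ge\delta\}$.

Each of these three sets is convex and misses $b$. The sum therefore has the same winding number as the triangle with vertices $q$, $T^{-k_0}(\alpha(0))$, and $T^{k_0+1}(\alpha(0))$. For large $k_0$ this triangle surrounds $b$, a contradiction.

(b) A short vertical segment through $(u_0,0)$ lies in $U$, so (7) gives $\Sigma_j\subset U$ for large $j$. For arbitrarily large $i$, a subpath of $\alpha$ runs from $\Sigma_i$ to $\Sigma_{i+1}$ while staying between them. Its image under $T^{i-j}$ joins $\Sigma_j$ to $\Sigma_{j+1}$ in $U$, with $|v|\le2^{j-i}$. Adding short pieces of these two segments gives the required path.

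Any two accesses through $H$ cross a common $\Sigma_j$ arbitrarily near $q$. They define the same prime end by Proposition 2(1). ∎

We now prove convergence. By Lemma 3 we may replace $P$ by a power so that $\hat P$ has a fixed point on $\partial\hat U$. The sequence $e_k=\hat P^k[\gamma]$ then converges monotonically to a fixed prime end $e$. If $e_0=e$, then $\gamma$ and $P\circ\gamma$ have the same endpoint, so $x^*$ is fixed and we are done. Assume from now on that $e_k\ne e$.

**Step 1: Every sufficiently small crosscut $c$ enclosing $e$ meets $P(c)$.**

Suppose they are disjoint. Both $V(c)$ and $P(V(c))=V(P(c))$ contain all points of $U$ near $e$, and neither contains $x^s$. They are therefore nested.

The inclusion $P(V(c))\subset V(c)$ is impossible, since every point of $V(c)$ converges to $x^s$. The opposite inclusion would give $I(c)\subset\hat P(I(c))$. These are small arcs around $e$, and $\hat P$ moves the endpoint of $I(c)$ on the side of the $e_k$ strictly toward $e$. So that inclusion is impossible too.

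**Step 2: The prime end $e$ is defined by an access to a fixed point.**

A crosscut enclosing $e$ separates $x^s$ from $e_k$ for large $k$, so it meets $X$. Thus $\Pi(e)\subset\overline X\cap\partial U$. By Step 1, every point of $\Pi(e)$ is fixed. Such fixed points are isolated and $\Pi(e)$ is connected, so $\Pi(e)=\{q\}$. Hence $e=[\alpha]$ for an access $\alpha$ to $q$.

Replace $P$ by $P^2$, to which Step 1 applies equally. The multipliers at $q$ are now positive. Let $H$ be the half-box containing a tail of $\alpha$.

**Step 3: Some $H^\pm_\delta$ lies in $U$, and accesses to $q$ through it define $e$.**

If $\Gamma\cap U=\emptyset$, this follows from Lemma 4(a). Otherwise Lemma 4(b) applies, and only the inclusion needs proof.

Suppose that $H_\delta^+$ and $H_\delta^-$ both meet $M\setminus U$ for every $\delta>0$. Fix a large $j_0$ and a path in $U$ from $x^s$ to $(u_{j_0},0)$. This path avoids a neighborhood of $q$. By (7), for any large $j$ there are points $b^\pm\notin U$ with

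$$u_{j+1}<u(b^\pm)<u_j$$

and with $\pm v(b^\pm)$ positive and as small as desired. Choose them so that the segment $[b^-,b^+]$ misses the fixed path and is small enough for Step 1.

Continue the fixed path to an access to $q$ by concatenating the paths of Lemma 4(b), with heights tending to zero. In the strip $u_{j+1}\le u\le u_j$, use a polygonal path in general position with $|v|<\min|v(b^\pm)|$. This access defines $e$ and crosses $[b^-,b^+]$ an odd number of times.

Some component $c$ of $[b^-,b^+]\cap U$ is therefore crossed an odd number of times, so it is a crosscut enclosing $e$. But $P(c)$ lies in the strip $u_j<u<u_{j-1}$ and misses $c$. This contradicts Step 1.

By symmetry, we may assume $H^-_\delta\subset U$.

**Step 4: The orbit of $x^*$ reaches the axis $u=0$.**

Suppose first that $\Gamma\subset U$. Compactness of $[1/2,1]\times\{0\}$ and (7) show that a small open half-disk in $H$ centered at $q$ lies in $U$. Its semicircular edge is a crosscut $c$ enclosing $e$, and $V(c)$ is the half-disk. For large $k$, a tail of $P^k\circ\gamma$ lies in $V(c)$. Its endpoint $P^k(x^*)$ is outside $U$, so it lies on the axis $u=0$.

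Suppose next that $(u',0)\in\Gamma\setminus U$. Put $z_j=(2^{-j}u',0)$, and let $c_j$ be the open segment from $z_j$ to $(0,-2^{-j})$. For large $j$, it is a crosscut contained in $H^-_\delta$. The midpoints of the $c_j$ lie on one ray from $q$. A path from $x^s$ that ends along this ray crosses $c_j$ exactly once for large $j$, so $c_j$ encloses $e$.

Let $\zeta_j$ be the prime end of $c_j$ at $z_j$. Proposition 2 gives $\hat P(\zeta_{j+1})=\zeta_j\ne e$ and $\zeta_j\to e$. Thus $\hat P$ moves points away from $e$ on the side of the $\zeta_j$, and the $e_k$ approach from the other side.

The prime ends on that other side near $e$ are cut off by the open triangle with vertices $q$, $(0,-2^{-j})$, and the midpoint of $c_j$. Indeed, two sides of this triangle form a crosscut, its third side lies on $u=0$, and its interior lies in $V(c_j)$. For large $k$, a tail of $P^k\circ\gamma$ lies in the triangle. Again $P^k(x^*)$ lies on the axis $u=0$.

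Every point of this axis converges to $q$. Returning to the original period map, $\omega(x^*)$ is the orbit of $q$. ∎

### Proof of Theorem 3

Take $\gamma$ to end with the path $x(s)$. The preceding proof gives a power $P'$ of $P^m$ and a half-box $H$ at $q$, on which $P'$ acts as $T$, with two properties:

- Some access to $q$ through $H$ has a prime end fixed by $P'$.
- For some $k$, a tail of $P'^k\circ\gamma$ lies in $H$, and its endpoint lies on $u=0$.

In the case $e_0=e$, both hold with the access $\gamma$ itself. By Assumption 3, $q$ is a saddle and $\Gamma$ is a local unstable branch.

(a) Suppose $z\in\Gamma\setminus U$ is accessible. By Theorem 2, it lies on the stable manifold of a periodic orbit in $\partial U$. That manifold misses $U$, and it crosses $\Gamma$ transversely by Assumption 3. So there are arbitrarily small arcs through $z$, disjoint from $U$, with endpoints on opposite sides of $\Gamma$.

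If $\Gamma\cap U=\emptyset$, Lemma 4(a) makes the points of $\Gamma$ accessible from a set $H_\delta^\pm\subset U$. The crossing arcs enter this set, a contradiction.

If $\Gamma$ meets $U$ but is not contained in it, then by (7) some component of $\Gamma\cap U$ has an endpoint $z\notin U$ between $\Sigma_{j+1}$ and $\Sigma_j$, with $j$ large. This point is accessible along $\Gamma$. A crossing arc at $z$ blocks the paths of Lemma 4(b) once $\eta$ is small, again a contradiction.

Hence $\Gamma\subset U$, and by invariance the whole branch lies in $U$.

(b) As $s\to1$, the point $P'^k(x(s))$ lies in $H$ and its $u$ coordinate tends to zero. Its orbit stays in $H$ for a number of steps tending to infinity, until $u\in(1/2,1]$. All but a bounded number of these iterates lie in any prescribed neighborhood of $q$.

The last of them approaches the compact set $[1/2,1]\times\{0\}\subset U$, so the orbit reaches $\mathcal N$ in a bounded number of further steps. Thus $t(s)\to\infty$, and all but a bounded number of the points in (2) lie in any prescribed neighborhood of $q$. The summands are uniformly bounded by Assumption 1, so $F(s)\to DP^m(q)$. The rest follows from continuity of simple eigenvalues and their eigenlines, as in [1, Theorem 2].

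(c) Write the local stable manifold of the continuation of $q$ as $\psi(x,\nu)=0$. Here $\psi$ is $C^1$, its derivative in $x$ is nonzero, and it is positive on the side of $\Gamma$.

By (a) and hyperbolicity of $x^s$, a fixed neighborhood of $[1/2,1]\times\{0\}$ recovers for all $\nu$ near $\nu_0$. By hyperbolicity of $q$ and continuity of local unstable manifolds, there is a neighborhood $O$ of $q$ such that, for $\nu$ near $\nu_0$, every orbit starting in $O\cap\{\psi>0\}$ passes through that fixed neighborhood. These orbits recover, while those starting on $\psi=0$ do not.

Choose $k$ large enough that $P'^k(x^*)\in O\cap\{\psi=0\}$, and put

$$g(p,\nu)=\psi\big((P'_\nu)^k(x_0(p,\nu)),\nu\big).$$

Transversality gives $\partial g/\partial p\ne0$ at $(p^*,\nu_0)$. This derivative is negative because the recovering tail lies in $H$. The implicit function theorem gives $\epsilon>0$ and a $C^1$ zero $\tilde p(\nu)$ with $g>0$ on $[p^*(\nu_0)-\epsilon,\tilde p(\nu))$. The compact interval $[0,p^*(\nu_0)-\epsilon]$ continues to recover for $\nu$ near $\nu_0$. Hence $p^*(\nu)=\tilde p(\nu)$. ∎

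## VI. Conclusion

For ultimately bounded, area-contracting time-periodic systems, the motion at an accessible threshold of recovery can be described without assuming anything about the rest of the boundary. In every dimension, the limit set of the critical trajectory supports only periodic ergodic measures. In dimension two it is a single periodic orbit, so a controlling orbit and a mode of instability always exist. Under the added conditions of Theorem 3, the planar mode can be found by Jacobian averaging and the critical parameter value is differentiable.

Three questions are not settled here. First, for $n\ge3$, Theorem 1 does not exclude a critical trajectory that makes ever rarer excursions away from periodic orbits without converging. Second, if the post-disturbance vector field varies along the path to $p^*$, the limiting initial condition need not be accessible, and Theorems 1 and 2 do not apply directly. Third, an autonomous system satisfying Assumption 2 has no nontrivial periodic orbits or chaos on its boundary. The natural hypothesis for autonomous systems is contraction of three-dimensional volumes, and the cutting argument would need to be extended to account for the direction of the flow.
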